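\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\let\phi\varphi
\def\X{\mathcal X}
\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\z{{\mathbf z}}

\begin{document}
\title{A fair coin can beat every prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A forecaster assigns probabilities to the successive symbols of a sequence,
and its log loss is compared with the losses of the predictors in a given
set~$C$. D.~Ryabko proved that, for some $C$, zero asymptotic average regret
is attainable on all data, but not by any Bayesian mixture over~$C$. We give
a short proof of this theorem that needs nothing beyond the pigeonhole
principle. The predictor with zero regret is a fair coin, and the members of
$C$ depart from it only at the times $1!,2!,3!,\dots$. The proof works over
every finite alphabet $\X$ with at least two symbols. It forces on each
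mixture an asymptotic average regret of at least $\log|\X|$, and this
constant cannot be improved.
\end{abstract}

\section{Introduction}
Symbols from a finite alphabet $\X$ arrive one at a time, drawn from a
measure $\nu$ about which nothing is assumed. Before each symbol, a predictor
announces a probability distribution for it, and is then charged the log
loss. Its goal is to keep up with every member of a given set $C$ of
predictors, in the sense that its excess loss, or {\em regret}, is sublinear
in time. The natural candidate is a Bayesian mixture over~$C$. If $C$ is
countable, then any prior that charges all its members achieves the goal.
Ryabko \cite{Ryabko:16} showed that for an uncountable $C$ the goal may be
achievable {\em and yet be missed by every prior}. This note gives a simpler
proof of that theorem.

\noindent{\bf Prior work.}
When $\nu$ belongs to $C$, mixtures are enough: if some predictor has
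vanishing average loss throughout $C$, then so does a mixture of countably
many members of $C$ \cite{Ryabko:10}. The corresponding question for
arbitrary $\nu$ was raised in \cite{Ryabko:11} and answered negatively in
\cite{Ryabko:16}. The negative result reappears in \cite{Ryabko:19} and
\cite[Theorem~4.6]{Ryabko:20}; we know of no proof essentially different
from the original one. On a much finer scale than linear regret, priors
confined to the model also fail to be minimax for smooth non-exponential
parametric families \cite{Takeuchi:24}.

The proof in \cite{Ryabko:16} takes one measure for each typical sequence of
a biased coin. The measure imitates the coin as long as the data follow that
sequence, and emits a third symbol forever afterwards. The good predictor is
a combination of three measures, one of them a countable mixture. The lower
bound comes from writing the prior as a measure on sequences, averaging the
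loss over the typical set, and applying Fatou's lemma and the non-negativity
of the Kullback--Leibler divergence.

We keep from \cite{Ryabko:16} the idea of indexing $C$ by sequences, each
measure imitating a coin along its own sequence. The change is that our
measures imitate the coin off their sequences too, except at very rare times.
The coin itself is then the good predictor. The lower bound reduces to
estimating the probability of a single symbol and choosing least likely
continuations; the latter is the classical diagonal argument against
predictors (see \cite{Putnam:63} and \cite[Chapter~2]{Ryabko:20}). Typical
sets, entropy estimates, the exchange of limits with integrals and the extra
symbol are no longer needed. Neither is any smoothing, since no word has
probability zero.

\section{Preliminaries}
Let $\X=\{0,1,\dots,q-1\}$ with $q\ge2$, and write $x_{1..T}$ for
$x_1,\dots,x_T$. The terms {\em measure} and {\em predictor} both refer to a
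Borel probability measure on $\X^\infty$. For a word $w$, we write $\mu(w)$
for the $\mu$-probability that the sequence begins with~$w$. A measure can be
specified by its {\em forecasts} $\mu(\,\cdot\,|y_{1..t-1})$, and
$\mu(y_{1..T})=\prod_{t\le T}\mu(y_t|y_{1..t-1})$.

Loss and regret are those of \cite{Ryabko:16}. The loss of $\rho$ over $T$
steps, on data $\y$ drawn from $\nu$, is
$L_T(\nu,\rho):=E_\nu\log\bigl(\nu(y_{1..T})/\rho(y_{1..T})\bigr)$. Its
regret against $\mu$ is
\begin{equation}\label{eq:reg}
 R^\nu_T(\mu,\rho):=L_T(\nu,\rho)-L_T(\nu,\mu)
 =E_\nu\log\frac{\mu(y_{1..T})}{\rho(y_{1..T})},
\end{equation}
and its asymptotic average regret against a set $C$ is
$$
 \bar R^\nu(C,\rho):=\sup_{\mu\in C}\ \limsup_{T\to\infty}
 \frac1T R^\nu_T(\mu,\rho).
$$
A predictor $\phi$ is {\em Bayesian with a prior concentrated on $C$} if
there is a probability measure $W$ on $C$ such that
$\phi(w)=\int\mu(w)\,dW(\mu)$ for all words~$w$. Any sigma-field on $C$ that
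makes the integrands measurable is allowed.

\section{Main result}
The following is the theorem of \cite{Ryabko:16}, with its constant $c$ equal
to $\log q$. In particular, $c$ can be made as large as desired by enlarging
the alphabet.

\begin{theorem}\label{th:main}
For every $q\ge2$ there are a set $C$ of measures on $\X^\infty$ and a
predictor $\rho$ with the following two properties.
\begin{enumerate}
\item[(i)] $\bar R^\nu(C,\rho)=0$ for all measures $\nu$.
\item[(ii)] If $\phi$ is Bayesian with a prior concentrated on $C$, then
$\bar R^\nu(C,\phi)\ge\log q$ for some measure $\nu$.
\end{enumerate}
\end{theorem}

\begin{remark}[The constant is optimal]
No set $C$ admits a larger constant in (ii), as a mixture borrowed from
\cite{Ryabko:10} shows. For each $T\ge1$ and each $w\in\X^T$, pick a member
of $C$ that gives $w$ probability at least $\frac12\sup_{\mu\in C}\mu(w)$,
and assign to it the weight $q^{-T}/(T(T+1))$. The weights sum to~$1$, and
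the resulting mixture satisfies $\phi(w)\ge q^{-T}\mu(w)/(2T(T+1))$ for all
$\mu\in C$ and $w\in\X^T$. Hence
$L_T(\nu,\phi)\le L_T(\nu,\mu)+T\log q+\log(2T(T+1))$ for all $\mu\in C$ and
all~$\nu$.
\end{remark}

Here is the idea of the proof for $q=2$. Each predictor in $C$ has a
favourite sequence, and forecasts like a fair coin except at rare
checkpoints. If at a checkpoint $T$ the past differs from its favourite, it
gives the symbol $1$ probability only $2^{-T}$. It gains at most one bit on
the coin per checkpoint, so the coin has sublinear regret. On the other hand,
each predictor considers its own favourite past exponentially unlikely. Thus
all of them agree that a $1$ at time $T$ has probability of order $2^{-T}$,
and a mixture must share this opinion. It has to divide this mass among about
$2^T$ possible pasts, whereas for each past some member of $C$ spends
$2^{-T}$ on that past alone.

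\begin{proof}
Let $\rho$ be the uniform i.i.d.\ measure, $\rho(y_{1..T})=q^{-T}$. Call the
times $T_k:=k!$, $k\ge1$, {\em checkpoints}. For $\x\in\X^\infty$, define
$\mu_\x$ by letting all its forecasts be uniform, with one exception:
$$
 \mu_\x(1|y_{1..t-1}):=q^{-t}\quad
 \text{if $t$ is a checkpoint and } y_{1..t-1}\ne x_{1..t-1},
$$
in which case the other symbols share the remaining probability equally. Put
$C:=\{\mu_\x:\x\in\X^\infty\}$. These measures and their mixtures are
positive on all words, so all the losses below are finite.

\smallskip\noindent(i)
Let $T_k\le T<T_{k+1}$. The ratio $\mu_\x(y_{1..T})/\rho(y_{1..T})$ is a
product of $k$ factors, one for each checkpoint, and the $j$th factor lies
between $q^{-T_j}$ and~$q$. Since $T_1+\dots+T_k\le2T_k$, for all $\x$ and
$\nu$ we get from~\eqref{eq:reg}
\begin{equation}\label{eq:coin}
 -2T_k\log q\ \le\ R^\nu_T(\mu_\x,\rho)\ \le\ k\log q .
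\end{equation}
The upper bound is $o(T)$, and the lower bound is $o(T)$ along the times
$T=T_{k+1}-1$. So $\limsup_T\frac1TR^\nu_T(\mu_\x,\rho)=0$, which proves~(i).

\smallskip\noindent(ii)
Let $T$ be a checkpoint. Splitting according to whether or not
$y_{1..T-1}=x_{1..T-1}$, we have for every $\x$
$$
 \mu_\x\{\y:y_T=1\}\ \le\ q^{-(T-1)}\cdot q^{-1}+1\cdot q^{-T}\ =\ 2q^{-T}.
$$
Integrating with respect to the prior gives
\begin{equation}\label{eq:rare}
 \phi\{\y:y_T=1\}\le2q^{-T}.
\end{equation}
Build a sequence $\z$ as follows, starting from $z_1:=1$. For $k\ge2$, the
word $z_{1..T_{k-1}}$ has $N_k:=q^{T_k-T_{k-1}-1}$ extensions of length $T_k$
that end in~$1$. Let $z_{1..T_k}$ be one with the smallest $\phi$-probability.
By~\eqref{eq:rare},
$$
 \phi(z_{1..T_k})\le 2q^{-T_k}/N_k,
 \qquad\text{while}\qquad \mu_\z(z_{1..T_k})=q^{-T_k},
$$
because the forecasts of $\mu_\z$ along $\z$ are uniform. For the point mass
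$\nu$ at $\z$, it follows that
$$
 \frac1{T_k}R^\nu_{T_k}(\mu_\z,\phi)\ \ge\ \frac1{T_k}\log\frac{N_k}2
 \ =\ \Bigl(1-\frac1k\Bigr)\log q-\frac{\log(2q)}{k!}
 \ \longrightarrow\ \log q .
$$
Since $\mu_\z\in C$, this proves~(ii).
\qed\end{proof}

\section{Discussion}
The prior enters the proof only through~\eqref{eq:rare}: an event that is
unlikely under every member of $C$ is unlikely under every mixture. The coin
is under no such constraint, and giving this event probability $1/q$ costs it
at most $\log q$ per checkpoint. Two complements, neither needed for the
theorem, follow from the same inequality.

First, as in \cite{Ryabko:16}, bad sequences are plentiful. Draw $\z$ at
random, with $1$s at the checkpoints and independent uniform symbols
elsewhere. Then $z_{1..T_k}$ is uniform on $q^{T_k-k}$ words ending in~$1$,
so by~\eqref{eq:rare} the expectation of $\phi(z_{1..T_k})$ is at most
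$2q^{k-2T_k}$. By Markov's inequality and the Borel--Cantelli lemma, almost
surely $\phi(z_{1..T_k})\le2k^2q^{k-2T_k}$ for all large~$k$. For the point
mass $\nu$ at $\z$, this says that
\begin{equation}\label{eq:typ}
 R^\nu_{T_k}(\mu_\z,\phi)\ge(T_k-k)\log q-\log(2k^2).
\end{equation}
Thus, for each prior, almost every such $\z$ witnesses~(ii).

Second, the failure of mixtures is not an effect of using upper limits. Take
the checkpoints $T_k=k^2$ instead. The derivations of \eqref{eq:rare},
\eqref{eq:typ} and the upper bound in \eqref{eq:coin} are unchanged. Between
checkpoints all members of $C$ forecast uniformly, and hence so does $\phi$,
so the regret stays constant there. As $T_{k+1}/T_k\to1$, the bound
\eqref{eq:typ} now gives
$\liminf_T\frac1TR^\nu_T(\mu_\z,\phi)\ge\log q$, while the regret of the coin
is at most $\sqrt T\log q$ against all of $C$ and on all data. In this
variant we obtain only $\bar R^\nu(C,\rho)\le0$; the sparser checkpoints of
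Theorem~\ref{th:main} give equality for every~$\nu$.

\end{document}
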